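# On the Optimal Cost of Restructuring and Multiplying Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured probabilistic circuit splits its variables along a fixed binary tree, called a vtree. Restructuring is the task of rewriting it along another vtree, which allows circuits of different structures to be multiplied. Zhang, Wang, Arenas and Van den Broeck (2025) introduced this task and gave an algorithm based on labelling the target vtree. They left open how to compute a minimum labelling, and whether it yields an optimal circuit. We show that minimum labellings are NP-hard to compute and are not optimal. We then give a different algorithm whose hidden state size is exactly worst-case optimal, for every pair of vtrees and at every node of the target. For $n$ variables and $h$ hidden states, its total size is within a factor $O(nh)$ of the worst-case optimum.

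We also determine the cost of multiplication. For every two vtrees it is $h^{\Theta(t)}$, up to a factor $n$, where $t$ is the treewidth of their union. The lower bound is unconditional, and applies to unstructured and approximate outputs. For contiguous vtrees of depth $d\ge 2\lceil\log_2 n\rceil$, the worst-case cost is $h^{\Theta(\min\{d,\sqrt n\})}$, so the known quasi-polynomial bound for logarithmic depth cannot be made polynomial.

## 1 Introduction

Much of the usefulness of probabilistic circuits comes from the ability to multiply them. Conditioning on logical constraints, computing expected predictions and squaring a model all rely on this operation. Two circuits that follow the same vtree can be multiplied in polynomial time (Shen et al., 2016), while the general problem is #P-hard (Vergari et al., 2021). Neither fact tells us the cost for a given pair of different vtrees.

To study that cost we need a notion of optimality. Fix the vtrees and the number $h$ of hidden states. We call a bound *optimal* if *(i)* every input circuit has an output within the bound, and *(ii)* some input circuit has no smaller output, however that output is constructed.

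Zhang et al. (2025) restructure a circuit by labelling each node of the target vtree with a set of latent variables of the source. A labelling of cardinality $\lambda$ gives a circuit of size $O(nh^\lambda)$, and they compute one greedily. In their Section 3.3 they hypothesize that a minimum labelling gives a circuit of optimal size, and pose computing it and proving this as an open problem. This is our first question: **what is the optimal cost of restructuring, and do minimum labellings attain it?** They also multiply contiguous circuits in polynomial time when one vtree is linear, and in quasi-polynomial time when one has logarithmic depth. No matching lower bound is given, which leads to our second question: **which pairs of vtrees admit products of polynomial size?**

We answer both questions through one quantity, the *crossing degree*. Each inner node of the target vtree divides the variables into three parts, and the crossing degree counts disjoint paths of the source vtree between different parts. Copying an independent symbol along each path gives a lower bound. Our main step is to show that a single circuit can meet these separate bounds at all nodes simultaneously.

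## 2 Structured Probabilistic Circuits

Let $X$ be a set of $n\ge2$ variables with finite domains. A *circuit* is a rooted directed acyclic graph with three kinds of nodes:

- An input node is a non-negative function of one variable, given as a table.
- A product node multiplies two children with disjoint scopes.
- A sum node takes a non-negative combination of children with equal scopes.

The *scope* of a node is the set of variables below it, and the root has scope $X$. The *size* is the number of edges. We identify a non-zero circuit with the distribution obtained by normalizing it. A *signed* circuit allows real weights and inputs. A circuit is *alternating* if no edge joins two sums or two products.

A *vtree* $W$ is a rooted full binary tree whose leaves are the variables. We write $X_w$ for the leaves below $w$, and $l,r$ for the children of an inner node $w$. A circuit *respects* $W$ if each product node splits some $X_w$ into $X_l$ and $X_r$. Its *width at $w$* is the number of product nodes with scope $X_w$. Its *width*, also called the hidden state size, is the maximum over $w$. Throughout, $h\ge2$ and $[h]=\{1,\dots,h\}$.

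We call the inner nodes of a source vtree $V$ *latents*. An *$h$-state model on $V$* is a function

$$p(x)=\sum_{z}\ \prod_{uv\in E(V)}\theta_{uv}(z_u,z_v),\qquad \theta_{uv}\ge0,$$

where each latent ranges over $[h]$ and $z_u=x_u$ at the leaves. The following is essentially Theorem 3.3 of Zhang et al. (2025).

**Proposition 1.** *A circuit of width at most $h$ respecting $V$ can be converted in polynomial time to an $h$-state model on $V$. Every such model has a circuit of width at most $h$ and size $O(nh^2)$ respecting $V$.*

*Proof.* Index the product nodes of scope $X_v$ by the states of $v$. Each child of such a node is either a univariate function, or a non-negative combination of the product nodes of its own scope. These functions and coefficients form the tables $\theta$. The root's coefficients are absorbed into one table. Conversely, sum out the latents from the leaves upward. ∎

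## 3 Analyzing Circuit Size Through Pairings

In this section we set up the tools behind our lower bounds. Proofs are in app. B.1.

### 3.1 Preliminaries

A *tripartition* $\pi$ divides $X$ into three parts, one of which may be empty. A function *factorizes over $\pi$* if it is a product of three functions, one of each part. An inner vtree node $w$ defines the tripartition $\pi_w=(X_l,X_r,X\setminus X_w)$. A product node $g$ defines $\pi_g$ in the same way.

A *parse tree* of a circuit keeps the root, both children of every kept product, and one child of every kept sum. The scopes in a parse tree form a vtree, which is $W$ if the circuit respects $W$.

We measure approximation by the fidelity

$$\mathrm{Fid}(p,p')=\Big(\sum\nolimits_x\sqrt{p(x)p'(x)}\Big)^2 .$$

It equals $1$ when $p=p'$, and is at least both $(1-\mathrm{TV}(p,p'))^2$ and $e^{-\mathrm{KL}(p\|p')}$.

### 3.2 Bounding the Number of Product Nodes

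The first lemma is a three-part form of a standard gate elimination argument (Martens and Medabalimi, 2014; Bova et al., 2016).

**Lemma 1.** *If a set $\mathcal G$ of product nodes meets every parse tree of a signed circuit, then the circuit computes a sum $\sum_{g\in\mathcal G}f_g$, where $f_g$ factorizes over $\pi_g$. For a non-negative circuit, all factors are non-negative.*

Let $H$ be a loopless multigraph on $X$. Its *pairing distribution* $p_{H,q}$ draws an independent uniform symbol from $[q]$ for each edge. Each variable then shows the tuple of symbols on its edges, encoded injectively in its domain. An edge or path *crosses* $\pi$ if its ends are variables in different parts.

**Lemma 2.** *Let $p'$ be a mixture of $s$ distributions, each factorizing over some tripartition crossed by at least $c$ edges of $H$. Then $s\ge \mathrm{Fid}(p_{H,q},p')\,q^{c}$.*

## 4 The Cost of Restructuring and Multiplication

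We first define the quantities that govern both tasks, and then state our results.

### 4.1 The Crossing Degree

The *crossing degree* $\mu_V(\pi)$ is the maximum number of vertex-disjoint paths of $V$ that cross $\pi$. Define

$$\mu(V,W)=\max_{w}\mu_V(\pi_w),\qquad 
\tau(V_1,V_2)=\min_W\max_{w}\big(\mu_{V_1}(\pi_w)+\mu_{V_2}(\pi_w)\big),$$

where $w$ ranges over the inner nodes of $W$. For example, $\mu(V,V)=1$, since every path crossing $\pi_w$ passes through $w$.

We write $\lambda(V,W)$ for the minimum cardinality of a valid labelling in the sense of Zhang et al. (2025). App. A recalls the definition. Given a minimum labelling, their algorithm produces at least $h^{\lambda}$ and at most $O(nh^\lambda)$ edges.

### 4.2 Main Results

**Theorem 1 (restructuring).** *Let $V,W$ be vtrees, and let $\mu=\mu(V,W)$.*

*(a) Every $h$-state model on $V$ has a circuit respecting $W$, of size $O(nh^{\mu+1})$, whose width at every $w$ is at most $h^{\mu_V(\pi_w)}$. It can be built in time $h^\mu$ times a polynomial in the input length.*

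*(b) For every inner node $w$, there is an $h$-state model $p$ on $V$, over $[h]^n$, with the following property. Every circuit that respects $W$ and computes a distribution $p'$ has width at least $\mathrm{Fid}(p,p')\,h^{\mu_V(\pi_w)}$ at $w$.*

*Proof sketch.* We place each table $\theta_{uv}$ on an edge of $W$. A latent must be remembered at $w$ if its tables lie in different branches at $w$. A two-pass procedure finds a placement that remembers exactly $\mu_V(\pi_w)$ latents at every $w$. Along an edge of $W$ we exchange remembered latents one at a time, which costs one extra factor of $h$. For (b), we copy symbols along disjoint crossing paths and apply lemmas 1 and 2. See app. B.2 for a complete proof. ∎

Thus the optimal width is exactly $h^\mu$, and the optimal size lies between $h^\mu$ and $O(nh^{\mu+1})$. Allowing total variation error $\varepsilon$ leaves the worst-case width at least $(1-\varepsilon)^2h^\mu$. The exponent $\mu$ is computable in polynomial time, in contrast to $\lambda$.

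**Theorem 2 (labellings).**

*(a) For all $V,W$ we have $\mu\le\lambda\le2\mu+1$.*

*(b) Deciding whether $\lambda(V,W)$ is at most a given integer is NP-complete.*

*(c) For every $k$ there are vtrees on $n=4k$ variables with $\mu=k$ and $\lambda\ge3k/2$. Every labelling therefore produces at least $h^{3k/2}$ edges, although $O(kh^{k+1})$ always suffice.*

*(d) For the vtrees in (c), with $h=2$ and $k$ divisible by $12$, every input has an alternating circuit respecting $W$ of size $O\big((2^{18}-55)^{k/12}\big)=2^{3k/2-\Omega(k)}$.*

*Proof sketch.* A labelling must carry out all exchanges of latents at the nodes of $W$. In (c), $k$ exchanges have only two nodes available. In (b), groups of exchanges must happen together, so distributing them over the nodes is a bin packing problem. Part (d) uses a non-negative depth-two circuit for a Kronecker product. See app. B.3. ∎

Part (c) refutes the optimality hypothesis, with a gap of order $h^{k/2-1}/k$. It uses consecutive sum layers, which the definition of circuits in Zhang et al. (2025) permits. Their exposition assumes alternation for simplicity, and part (d) shows that the hypothesis also fails under that convention, by a factor exponential in $n$.

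We turn to multiplication, where the output is free to choose its structure.

**Theorem 3 (multiplication).** *Let $V_1,V_2$ be vtrees and $\tau=\tau(V_1,V_2)$. Below, $p_i$ denotes an $h$-state model on $V_i$.*

*(a) Every product $p_1p_2$ has a circuit of width at most $h^\tau$ and size $O(nh^{\tau+1})$ that respects some vtree.*

*(b) If $h\ge3^n$, some product $p_1p_2$ requires width at least $\lfloor h/3^n\rfloor^{\tau}$ under every vtree.*

*(c) Let the variables have domain $[h]^2$. For all tables outside a set of Lebesgue measure zero, every signed circuit for $p_1p_2$ that respects a vtree has width at least $h^{2\tau/3}$.*

*(d) Let $q=\lfloor h^{1/6}\rfloor$. There are $p_1,p_2$, over domains of size $q^8$, whose normalized product $p$ has the following property. Every circuit computing a distribution $p'$, structured or not, has at least $\mathrm{Fid}(p,p')\,q^{\tau}$ product nodes.*

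*Proof sketch.* For (a), we place both trees on the best $W$. For (b) and (c), we build one witness for each tripartition, and combine them by a mixture and by a null-set argument, respectively. For (d), we assign each latent its own leaf along routes of bounded congestion. This gives one pairing distribution that is hard for all tripartitions. See app. B.4. ∎

By (a) and (b), $\tau$ is the exact exponent of $h$ in the optimal width of a structured product. To interpret $\tau$, we use the *display graph* (Bryant and Lagergren, 2006), obtained by gluing $V_1$ and $V_2$ at equal leaves.

**Proposition 2.** *If the display graph has treewidth $t$, then $(t-1)/2\le\tau\le2t+2$. Moreover, products can be computed in time $h^{O(t)}$ times a polynomial in the input length.*

Together with theorem 3(d), this answers our second question.

**Corollary 1.** *A family of vtree pairs admits product circuits of size polynomial in $n$ and $h$ if and only if its display graphs have bounded treewidth. The same holds if any fixed total variation error below $1$ is allowed.*

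Finally, we consider the case treated by Zhang et al. (2025). Fix an order of the variables, and call a vtree *contiguous* if every $X_v$ is an interval.

**Proposition 3.** *Let $d\ge2\lceil\log_2n\rceil$. The maximum of $\tau$ over pairs of contiguous vtrees of depth at most $d$ is $\Theta(\min\{d,\sqrt n\})$, and is at most $3d+1$. Hence, for $h\ge64$, the worst-case size of their product is $h^{\Theta(\min\{d,\sqrt n\})}$.*

*Proof sketch.* The display graph is planar, and two shifted families of nested intervals form a grid. See app. B.5 for the proofs of both propositions. ∎

In particular, logarithmic depth and $h=n$ require size $n^{\Theta(\log n)}$, which matches the quasi-polynomial upper bound of Zhang et al. (2025). With unrestricted depth, two contiguous circuits of size $O(n)$, over a fixed alphabet, can have a product that needs size $2^{\Omega(\sqrt n)}$ even to approximate.

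## 5 Discussion

The crossing degree looks at one node of the target at a time, yet it determines the optimal width of the whole circuit. Labellings pay for exchanging latents in addition to remembering them. Balancing those exchanges is NP-hard, but performing them one at a time removes the need to balance them.

Several lines of work are close to ours. For signed tensor formats, Buczyńska et al. (2015) and Buczyńska (2018) compare trees through the ranks of two-part flattenings, and Caro et al. (2026) bound bond dimensions by rerouting edges along a tree. Product nodes involve three parts, and there signs matter. Merging two intervals of a hidden Markov model is a matrix product, for which Strassen's algorithm uses fewer than $h^3$ multiplications. For Boolean circuits, exponential dependence on the vtree goes back to Pipatsrisawat and Darwiche (2010). Amarilli et al. (2020) and Berkholz and Vinall-Smeeth (2025) prove treewidth lower bounds for unstructured circuits when every vertex of the graph is an observed variable. In our setting the inner vertices are summed out.

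Our proofs also borrow specific ideas. Theorem 3(c) uses the argument of Sharir and Shashua (2018, Theorem 2): pair variables across each partition separately to obtain a Kronecker product of identities, then take a finite union of null sets. The placement procedure adapts the parsimony algorithms of Farris (1970) and Fitch (1971). Theorem 2(d) adapts, with non-negative weights, the balancing method for Kronecker powers of Jukna and Sergeev (2013) and Alman et al. (2023).

Some gaps remain. We determine the optimal size of restructuring only up to a factor $O(nh)$, and the exponent for unstructured products only up to a constant factor. We have not determined the optimal size of alternating circuits.

## Appendix A. Background on Vtree Labellings

A *valid labelling* (Zhang et al., 2025, Definition 3.7) assigns a set $C_w$ of latents of $V$ to each node $w$ of $W$. The root receives $\emptyset$, and each variable receives its parent in $V$. The following must hold for paths in $V$, endpoints included:

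1. $C_w$ meets every path from $X_w$ to $X\setminus X_w$.
2. $C_l$ meets every path from $X_l$ to $C_r\cup C_w$, and symmetrically for $C_r$.

For an inner node $w$, call $B_w=C_l\cup C_r\cup C_w$ its *bag*. The *cardinality* of the labelling is $\max_w|B_w|$. At $w$, their Algorithm 1 builds a sum layer with one edge for each joint state of $B_w$. When the tables are positive, all $h^{|B_w|}$ of these edges have non-zero weight.

## Appendix B. Deferred Proofs

### B.1 Proofs of Lemmas 1 and 2

*Proof of lemma 1.* Take $g\in\mathcal G$ with children $g_1,g_2$. A parse tree contains $g$ at most once, and if it does, its inputs that are not below $g$ lie outside the scope of $g$. The output is therefore $g_1g_2c+f'$, where $c$ depends only on variables outside that scope, and $f'$ is the output with $g$ replaced by zero. Make this replacement and repeat. Once all of $\mathcal G$ is zero, every parse tree vanishes. No step introduces a negative coefficient. ∎

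*Proof of lemma 2.* First let $p'=\alpha\beta\gamma$ be a product of distributions on the three parts. Suppose $H$ has $m$ edges, of which $c'\ge c$ cross. Let $y_1,y_2,y_3$ be the tuples of symbols on edges inside each part, and let $i,j,k$ be the tuples between the three pairs of parts. Then

$$\sum_x\sqrt{p_{H,q}\,p'}=q^{-m/2}\sum\sqrt{\alpha(y_1,k,i)\,\beta(y_2,i,j)\,\gamma(y_3,j,k)} .$$

Put $A_{ki}=(\sum_{y_1}\alpha(y_1,k,i))^{1/2}$, and define $B_{ij}$ and $C_{jk}$ likewise. These matrices have Frobenius norm at most $1$. By Cauchy–Schwarz in $y_1,y_2,y_3$, the expression is at most

$$q^{-c'/2}\,\mathrm{tr}(ABC)\le q^{-c'/2}\|A\|_F\|B\|_F\|C\|_F\le q^{-c/2}.$$

For a mixture with weights $\omega_1,\dots,\omega_s$, subadditivity of the square root gives $\sqrt{\mathrm{Fid}}\le q^{-c/2}\sum_j\sqrt{\omega_j}\le\sqrt{s\,q^{-c}}$. ∎

### B.2 Proof of Theorem 1

An inner node $w$ divides the edges of $W$ into *branches*, one for each edge at $w$. A *placement* is a map $\varphi:E(V)\to E(W)$ that sends the leaf edge of each variable in $V$ to its leaf edge in $W$. Let $S_w$ be the set of latents whose edges are placed in at least two branches at $w$.

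**Claim 1.** *A placement with $|S_w|=\mu_V(\pi_w)$ for all inner $w$ can be found in polynomial time.*

*Proof.* The first and last edges of a crossing path are placed in different branches, so the path meets $S_w$. Thus $|S_w|\ge\mu_V(\pi_w)$ for every placement.

Call a non-empty set of edges of $W$ *full* if it is connected and, at each inner node, contains either all incident edges or at most one. At any inner $w$, a full set either contains all edges at $w$, in which case we say it *surrounds* $w$, or lies in a single branch. A non-empty intersection of full sets is full.

Going up $V$, we define a full set $E_v$ for each node $v$. For a variable, it consists of that variable's leaf edge in $W$. For a latent $v$ with children $a,b$, we also define a set $P_v$ of inner nodes of $W$:

- If $E_a\cap E_b\ne\emptyset$, let $E_v=E_a\cap E_b$ and $P_v=\emptyset$.
- Otherwise, take a shortest path of $W$ whose first edge $e_a$ is in $E_a$ and whose last edge $e_b$ is in $E_b$. Let $P_v$ be its internal nodes, and let $E_v$ be all edges incident to $P_v$.

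Going down $V$, we choose $\varphi_v\in E_v$, arbitrarily at the root. In the first case set $\varphi_a=\varphi_b=\varphi_v$. In the second set $\varphi_a=e_a$ and $\varphi_b=e_b$. Place the edge above each non-root $v$ on $\varphi_v$. If $w\notin P_v$, then $\varphi_a,\varphi_b,\varphi_v$ lie in one branch at $w$. Hence $S_w\subseteq\{v:w\in P_v\}$.

Fix $w$. We show by induction that the subtree of $V$ rooted at $v$ contains the following paths, all mutually vertex-disjoint:

- one path crossing $\pi_w$ for each latent $u$ in the subtree with $w\in P_u$;
- if $E_v$ lies in a single branch at $w$, a *spare* path from $v$ to a variable in that branch.

For a leaf, the spare path is the leaf itself. For a latent, keep the crossing paths of both children and consider three cases.

*Case $w\in P_v$.* By minimality of the chosen path, neither $E_a$ nor $E_b$ surrounds $w$. They lie in the different branches containing $e_a$ and $e_b$. Joining their spare paths through $v$ gives a new crossing path. Since $E_v$ surrounds $w$, no spare path is needed.

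*Case $w\notin P_v$ and $E_a\cap E_b=\emptyset$.* The set $E_v$ lies in one branch, which contains $e_a$ and $e_b$. Disjoint sets cannot both surround $w$, so one of $E_a,E_b$ lies in that branch. Extend its spare path to $v$.

*Case $E_a\cap E_b\ne\emptyset$.* If $E_v$ surrounds $w$, nothing is needed. Otherwise one of $E_a,E_b$ does not surround $w$. That set contains $E_v$, so it lies in the same branch. Extend its spare path to $v$.

At the root we obtain at least $|S_w|$ disjoint crossing paths. ∎

The next claim lets us exchange remembered latents cheaply.

**Claim 2.** *Let $U$ be a set of latents, let $C,C'\subseteq U$ have size at most $k$, and put $K=C\cap C'$. Fix a forest on $U\setminus K$. Let $\Psi(z_U)$ be a product of non-negative factors, each depending only on $z_K$ and at most one node or edge of the forest. Given circuit nodes $g(z_C)$ with a common scope, all the functions*

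$$g'(z_{C'})=\sum_{z_{U\setminus C'}}\Psi(z_U)\,g(z_C)$$

*can be computed by sum nodes with at most $(|U\setminus K|+1)h^{k+1}$ edges in total.*

*Proof.* We use induction on $|U\setminus K|$. If $U=K$, rescale each $g(z_C)$. Otherwise choose a node $u$ of the forest with at most one neighbour $v$. If it has none, omit $v$ in what follows. Let $\psi(z_u,z_v,z_K)$ be the product of the factors involving $u$. We remove $u$ and $\psi$ in one of three ways.

- If $u\notin C\cup C'$, replace $\psi$ by the factor $\sum_{z_u}\psi$. This uses no circuit edges.
- If $u\in C\setminus C'$, begin with a layer computing $\sum_{z_u}\psi\,g(z_C)$. Its outputs are indexed by $(C\setminus\{u\})\cup\{v\}$, which replaces $C$.
- If $u\in C'\setminus C$, first solve the instance with $(C'\setminus\{u\})\cup\{v\}$ in place of $C'$. Finish with a layer that multiplies by $\psi$ and, if $v\notin C'$, sums over $z_v$.

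Each added layer has at most $h^{k+1}$ edges, and neither index set grows. If $v$ enters $K$, delete it from the forest. The factors on its edges then depend on $z_K$ and one node, so the induction hypothesis applies. ∎

*Proof of theorem 1(a).* For a set $F$ of source edges, let $\partial F$ be the latents incident both to $F$ and to its complement. Let $[F]$ be the product of the tables in $F$, summed over the latents all of whose edges lie in $F$. It depends on $z_{\partial F}$ and on the variables whose leaf edges lie in $F$.

Use the placement of claim 1. For a non-root $w$, let $F_w^+$ be the edges placed in the subtree of $w$ or on the edge above $w$. For an inner $w$, let $F_w^-=F_l^+\cup F_r^+$. Then $S_w=\partial F_l^+\cup\partial F_r^+$, and $\partial F_w^-\subseteq S_w$. Going up $W$, we build one circuit node for $[F_w^+]$ for each value of $z_{\partial F_w^+}$.

At a leaf these are input nodes, whose tables are computed by elimination in a forest. At an inner node,

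$$[F_w^-]=\sum_{z_{S_w\setminus\partial F_w^-}}[F_l^+]\,[F_r^+].$$

This takes $h^{|S_w|}$ product nodes and $3h^{|S_w|}$ edges. At the root it equals $p$.

At any other inner node, apply claim 2 to the tables in $F=F_w^+\setminus F_w^-$, which contains no leaf edge. Take $C=\partial F_w^-$ and $C'=\partial F_w^+$, and let $U$ consist of $C$, $C'$ and the ends of the edges in $F$. The result is $[F_w^+]$. Both index sets have size at most $\mu$, because $C\subseteq S_w$ and $C'\subseteq S_{\mathrm{parent}(w)}$. A latent in exactly one of $C,C'$ is incident to $F$, so $|U\setminus K|\le2|F|$.

The sets $F$ for different $w$ are disjoint, so the total size is $O(nh^{\mu+1})$. Every auxiliary table in claim 2 has at most $h^{\mu+2}$ entries, which gives the running time. ∎

*Proof of theorem 1(b).* For a tripartition $\pi$, take $\mu_V(\pi)$ disjoint crossing paths. Let $H(V,\pi)$ be the graph that pairs the ends of each path. Put equality tables on the edges of these paths. Use the other tables only to force every node outside the paths to state $1$. The resulting $h$-state model is proportional to $p_{H(V,\pi),h}$.

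Now take $\pi=\pi_w$. The product nodes of scope $X_w$ meet every parse tree of a circuit respecting $W$, so lemmas 1 and 2 give the bound. ∎

### B.3 Proof of Theorem 2

We use two facts about a valid labelling. First, $B_w$ meets every path crossing $\pi_w$, by condition 1 for $l$ and $r$. Second, suppose each of the inner nodes $w_1,\dots,w_b$ is a child of the next, and abbreviate $B_j=B_{w_j}$ and $C_j=C_{w_j}$. Since $C_j\subseteq B_j\cap B_{j+1}$, every set $\sigma$ of latents satisfies

$$\sum_{j\le b}|B_j\cap\sigma|\ \ge\ \Big|\sigma\cap\bigcup_{j\le b}B_j\Big|+\sum_{j<b}|C_j\cap\sigma|. \tag{1}$$

To construct labellings, call a family of sets $F_w\subseteq E(V)$ *nested* if:

- the leaf edges in $F_w$ are exactly those of $X_w$;
- $F_l$ and $F_r$ are disjoint subsets of $F_w$;
- each leaf has only its own edge, and the root has all edges.

**Claim 3.** *For a nested family, $C_w=\partial F_w$ is a valid labelling.*

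*Proof.* The root and leaves have the required labels. A path from $X_w$ to $X\setminus X_w$ starts in $F_w$ and ends outside it, so it meets $\partial F_w$. Every node of $C_r\cup C_w$ has an edge outside $F_l$. A path from $X_l$ to such a node therefore meets $\partial F_l$, at the latest at its end. The same holds for $r$. ∎

*Proof of theorem 2(a).* The first fact gives $\lambda\ge\mu$. For the upper bound, apply claim 3 with $F_w=F_w^+$ at the non-root inner nodes. Then $|C_w|\le\mu$. We also have $|C_l\cup C_r|\le\mu+1$: the label of an inner child lies in $S_w$, and the label of a leaf child is a single latent. ∎

*Proof of theorem 2(b).* Validity can be checked in polynomial time. For hardness, suppose we are given $J$ positive integers in unary, with sum $bT$ and $b\ge3$. Deciding whether they can be divided into $b$ groups of sum $T$ is NP-hard, as it includes 3-Partition (Garey and Johnson, 1979). After scaling, the integers and $T$ are multiples of $b$.

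*Adjusting the capacities.* Let $\ell_j=\min\{j-1,b-2\}$ for $j\in[b]$, and let $\Gamma=2(T+b)+J$. Add $b$ filler items of sizes $\Gamma-\ell_j-T$. A *packing* assigns all items to slots $1,\dots,b$ so that slot $j$ has total exactly $\Gamma-\ell_j$.

A solution of the original instance gives a packing by putting filler $j$ in slot $j$. Conversely, any two fillers exceed $\Gamma$, so each slot of a packing has exactly one. If slot $j$ has filler $i$, its other items total $T+\ell_i-\ell_j$. This is a multiple of $b$, and $|\ell_i-\ell_j|<b$, so it equals $T$. Thus the two problems are equivalent. Let $M=b\Gamma-\sum_j\ell_j$ be the total size of all items.

*The vtrees.* The variables form four sets $L,L',R,R'$, together with $y_2,\dots,y_{b-1}$. For an item of size $m\ge2$, take an unrooted binary caterpillar whose terminals are $s_1,e_1,\dots,s_m,e_m$, in that order. All its nodes will be latents, and we call its non-terminal nodes *middle* nodes. The $m$ paths from $s_i$ to $e_i$ are disjoint, and we call their node sets *strands*.

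Attach to each $s_i$ a new variable in $L$ and one in $L'$. Attach to each $e_i$ a new variable in $R$ and one in $R'$. Subdivide the edge from $e_1$ to its $R'$ variable by a *connector*, which we add to the first strand. For $2\le j<b$, add a *clock* latent adjacent to $y_j$ and to a new variable in $R'$. Finally, form $V$ by taking a rooted binary tree whose leaves are the connectors and clocks.

For $W$, choose arbitrary vtrees on the four sets. Put $w_1=(L,L')$, then $w_j=(w_{j-1},y_j)$ for $2\le j<b$, then $w_b=(w_{b-1},R)$. The root is $(w_b,R')$. We show that $\lambda\le M+\Gamma$ if and only if a packing exists.

*From a packing to a labelling.* Let $F_{w_j}$ consist of the leaf edges of $X_{w_j}$ and the caterpillar edges of the items in slots $1,\dots,j$. At all other non-root nodes use only leaf edges, and apply claim 3. The bag $B_j$ contains $\ell_j$ clocks, both terminals of each strand in slot $j$, and one terminal of every other strand. Its size is $M+\Gamma$. Bags inside the four sets have size at most $M+b-2$. The root bag has size at most $M+(b-2)+(J+b)\le M+\Gamma$.

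*From a labelling to a packing.* Suppose all bags have size at most $M+\Gamma$. Consider a strand $\sigma$ with terminals $s,e$.

- The path between its $L$ and $L'$ variables forces $s\in B_1$.
- The path between its $R$ and $R'$ variables forces $e$, or its connector if it has one, into $B_b$.
- The path between its $L$ and $R$ variables meets $C_j$ for every $j<b$.

By (1), $\sigma$ contributes at least $b+1$ to $\sum_j|B_j|$. Condition 1 also forces $\ell_j$ clocks into $C_j$. Hence

$$\sum_j|B_j|\ge M(b+1)+\sum_j\ell_j=b(M+\Gamma),$$

and equality holds throughout. So each $B_j$ has size $M+\Gamma$, and consists of strand nodes and exactly $\ell_j$ clocks. No middle node occurs in any $B_j$. For $j<b$, the set $C_j\cap\sigma$ is either $\{s\}$ or $\{e\}$.

All strands of one item make the same choice at each $j<b$. Otherwise, $C_j$ would omit the $s$ of one strand and the $e$ of another, leaving a path from $L$ to $R$ through middle nodes unblocked. Assign the item to the first $j<b$ at which the choice is $e$, or to $b$ if there is none. Each of its strands has two nodes in that slot's bag. It has exactly one in every other $B_j$, since it meets them all and contributes $b+1$ in total. Slot $j$ therefore receives total size $|B_j|-M-\ell_j=\Gamma-\ell_j$. ∎

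*Proof of theorem 2(c).* For $i\in[k]$, take the vtree $(((a_i,b_i),c_i),d_i)$, with latents $s_i,t_i,r_i$ from bottom to top. Join $r_1,\dots,r_k$ in order by a caterpillar to form $V$. Let $W=(((\mathsf A,\mathsf B),\mathsf C),\mathsf D)$, where $\mathsf A$ is the caterpillar on $a_1,\dots,a_k$, and likewise for the others. Let $w_1=(\mathsf A,\mathsf B)$ and $w_2=(w_1,\mathsf C)$.

Inside the four caterpillars, $\mu_V(\pi_w)\le|X_w|\le k$. The latents $s_i$ meet all crossing paths at $w_1$, and the $t_i$ do so at $w_2$ and at the root. The paths $a_is_ib_i$ are disjoint, so $\mu=k$.

In any valid labelling, $B_1$ contains $s_i$, the bag $B_2$ contains $t_i$ or $r_i$, and $C_1$ contains $s_i$ or $t_i$. By (1), $|B_1|+|B_2|\ge3k$. ∎

Part (d) needs a decomposition of Kronecker products.

**Claim 4.** *Let $P$ be a Kronecker product of $k$ non-negative $2\times2$ matrices, where $12\mid k$, and let $\kappa=2^{18}-55$. Then $P=\sum_j u_jv_j^\top$ for non-negative vectors with $O(\kappa^{k/12})$ non-zero entries in total.*

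*Proof.* Any non-negative $2\times2$ matrix can be brought to rank at most one, staying non-negative, by decreasing one entry on the diagonal with the larger product. Let $Q$ be a block of $12$ factors, and let $N=2^{12}$. Taking Kronecker products gives a matrix $0\le Q_0\le Q$ of rank at most one that agrees with $Q$ on at least $3^{12}$ entries.

Say that a term $uv^\top$ has *shape* $(a,b)$ if its vectors have at most $a$ and $b$ non-zero entries. Write $Q$ as $Q_0$, of shape $(N,N)$, plus the non-zero rows of $Q-Q_0$. These have shapes $(1,b_x)$, with $1\le b_x\le N$ and $\sum_xb_x\le N^2-3^{12}$. Summing over the terms,

$$\sum\sqrt{ab}\le N+\sqrt{N(N^2-3^{12})}\le2^{12}+2^{18}-3^{12}/2^7\le\kappa .$$

Using columns gives a second decomposition with the same bound.

Expand $P$ one block at a time, starting from shape $(1,1)$ and multiplying shapes. For a current term with $a\ge b$, use the row decomposition of the next block. Otherwise use its column decomposition. This keeps $a/b$ in $[1/N,N]$. At the end, $\sum(a+b)\le2\sqrt N\sum\sqrt{ab}\le2\sqrt N\,\kappa^{k/12}$. ∎

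*Proof of theorem 2(d).* The input has the form

$$p=\sum_{s,t\in[2]^k}\alpha_s(a)\,\beta_s(b)\,P(s,t)\,\gamma_t(c)\,\delta_t(d),$$

where $P$ is the Kronecker product of the tables on the edges $s_it_i$, and $\delta_t$ includes the sum over all remaining latents. Each of the families $\alpha,\beta,\gamma,\delta$ can be computed along its caterpillar with $O(2^k)$ edges. Indeed, at level $j$ it suffices to remember the first $j$ indices and, for $\delta$, one latent of the top caterpillar of $V$.

Using claim 4, compute in turn

$$\xi_j=\sum_su_j(s)\,\alpha_s\beta_s,\qquad \eta_t=\sum_jv_j(t)\,\xi_j\gamma_t,\qquad p=\sum_t\eta_t\delta_t,$$

omitting zero terms. This circuit respects $W$, and it is alternating after unary sums are inserted between adjacent products. Its size is $O(2^k+\kappa^{k/12})=O(\kappa^{k/12})$. ∎

### B.4 Proof of Theorem 3

*Part (a).* Choose $W$ attaining $\tau$, and place each $V_i$ by claim 1. The two models have disjoint latents, so the edges between latents still form a forest. The construction in theorem 1(a) therefore applies to the union of their tables, now with $|S_w|=\mu_{V_1}(\pi_w)+\mu_{V_2}(\pi_w)$.

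For (b) and (c), let each variable be a pair in $[q]^2$. Let $p_{i,\pi}$ be the $q$-state model from theorem 1(b) for $V_i$ and $\pi$, reading only the $i$th coordinates. Then $p_{1,\pi}p_{2,\pi}$ is proportional to the pairing distribution of the multigraph $H(V_1,\pi)\cup H(V_2,\pi)$. This graph has $m_\pi=\mu_{V_1}(\pi)+\mu_{V_2}(\pi)$ edges, all crossing $\pi$.

*Part (b).* Let $q=\lfloor h/3^n\rfloor$. Give every variable and latent an additional tag, ranging over the at most $3^n$ tripartitions. Let $p_i$ force all tags to be equal, and use the tables of $p_{i,\pi}$ when the tag is $\pi$. This needs at most $h$ states.

Given a circuit for $p_1p_2$ respecting any $W$, choose $w$ with $m_{\pi_w}\ge\tau$ and fix all observed tags to $\pi_w$. The restricted circuit computes $p_{1,\pi_w}p_{2,\pi_w}$. Lemmas 1 and 2 give width at least $q^\tau$.

*Part (c).* Let $q=h$ and fix $\pi$. Each crossing edge touches two parts, so some part is touched by $c\ge2m_\pi/3$ edges. Arrange the values of $p_1p_2$ in a matrix whose rows are indexed by the assignments to that part.

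For $p_{1,\pi}p_{2,\pi}$, this matrix is, up to permutations, a Kronecker product of $c$ identity matrices of order $h$ and some non-zero row and column vectors. Its rank is $h^c$. Some minor of order $h^c$ is thus a non-zero polynomial in the tables, and vanishes only on a null set. Discard the union of these null sets over the finitely many $\pi$.

For any remaining tables and any $W$, choose $w$ with $m_{\pi_w}\ge\tau$. By lemma 1, the corresponding matrix is a sum of one matrix of rank at most one for each product node at $w$. So the width is at least $h^{2\tau/3}$.

Part (d) requires a witness that does not depend on $\pi$.

**Claim 5.** *For every vtree $V$ there is a multigraph $H$ on $X$, of maximum degree at most $4$, such that at least $\mu_V(\pi)$ edges cross each $\pi$, and $p_{H,q}$ is a $q^6$-state model on $V$.*

*Proof.* Let $\rho$ fix the leaves and send each latent to the leftmost leaf below its right child. Let $Q_v$ be the path from $v$ to $\rho(v)$. If $y\in Q_v$ and $y\ne v$, then $y$ determines $v$: climb from $y$ while the current node is a left child, and then take one more step. Hence $\rho$ is injective on latents, and each node lies on at most two of the paths $Q_v$.

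For every edge $uv$ of $V$ with $\rho(u)\ne\rho(v)$, put an edge $\rho(u)\rho(v)$ in $H$. A leaf receives at most one edge from itself and three from a latent, so its degree is at most $4$. A crossing path of $V$ maps to a walk in $H$ with the same ends, and that walk contains a crossing edge. Disjoint paths give distinct edges.

Route the edge that came from $uv$ through the connected set $Q_u\cup Q_v$, whose only variables are $\rho(u)$ and $\rho(v)$. Each latent lies on at most $2\cdot3$ routes. Let every node store one symbol for each route through it, and let the tables force adjacent nodes to agree on their shared routes. The resulting model is proportional to $p_{H,q}$. ∎

*Part (d).* Apply claim 5 to $V_1$ and $V_2$, on separate coordinates of the domain $[q]^4\times[q]^4$. The normalized product is $p_{H_1\cup H_2,q}$.

Given any circuit, let $\mathcal G$ be its product nodes $g$ with $\mu_{V_1}(\pi_g)+\mu_{V_2}(\pi_g)\ge\tau$. Every parse tree defines a vtree, so it meets $\mathcal G$ by the definition of $\tau$. For each $g\in\mathcal G$, at least $\tau$ edges of $H_1\cup H_2$ cross $\pi_g$. Lemmas 1 and 2 give $|\mathcal G|\ge\mathrm{Fid}(p,p')\,q^\tau$. ∎

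### B.5 Proofs of Propositions 2 and 3

*Proof of proposition 2.* Take a tree decomposition of the display graph of width $t$. By duplicating bags, we may assume it has maximum degree at most $3$, and that each variable has its own leaf bag containing it. Keep the subtree spanning these leaves, root it at a duplicate bag inserted on an edge, and suppress all other nodes of degree $2$. This gives a vtree $W$.

The bag at $w$ meets every path crossing $\pi_w$, so $\mu_{V_i}(\pi_w)\le t+1$. Thus $\tau\le2t+2$. A decomposition of width at most $2t+1$ can be found in time $2^{O(t)}n$ (Korhonen, 2021). Using its vtree in the construction of theorem 3(a) gives the running time.

Conversely, take $W$ and the placements from theorem 3(a), so that $|S_w|\le\tau$. Put $S_x=\{x\}$ for each variable $x$. For an edge $ww'$ of $W$, delete the variables from the graph formed by the source edges placed on it. What remains is a forest, which has a tree decomposition with bags of size at most $2$. Add $S_w\cup S_{w'}$ to all these bags, and join one of them to the bags $S_w$ and $S_{w'}$.

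The resulting tree of bags covers every edge of the display graph. A variable occurs only in its own bag and the adjacent piece. A latent whose edges are all placed on one edge of $W$ occurs only in that piece. For any other latent $v$, the set $\{w:v\in S_w\}$ is connected and touches each edge on which an edge of $v$ is placed. So $v$ occurs exactly in those bags $S_w$ and throughout their adjacent pieces. We therefore have a tree decomposition with bags of size at most $2\tau+2$, giving $t\le2\tau+1$. ∎

*Proof of proposition 3.* For the first upper bound take $W=V_2$, so that $\mu_{V_2}(\pi_w)=1$. There are at most three positions $b$ at which the variables $X_b$ and $X_{b+1}$ lie in different parts of $\pi_w$. The top node of a crossing path in $V_1$ has an interval as its scope, and this interval contains one such $X_b$. Each $X_b$ has at most $d$ proper ancestors, so $\tau\le3d+1$.

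Drawing $V_1$ above the line of variables and $V_2$ below it shows that the display graph is planar. It has $3n-2$ nodes, so the planar separator theorem (Lipton and Tarjan, 1979) gives treewidth $O(\sqrt n)$. By proposition 2, $\tau=O(\sqrt n)$.

For the lower bound, let $k=\min\{\lfloor d/4\rfloor,\lfloor\sqrt n\rfloor-1\}$. We may assume $k\ge2$, since $\tau\ge1$ always. Name the first $k(k+1)$ variables $x_{j,c}$, for $0\le j\le k$ and $c\in[k]$. List them row by row, reversing the direction of $c$ in alternate rows.

For $j\in[k]$, rows $j-1$ and $j$ form an interval in which the pairs $\{x_{j-1,c},x_{j,c}\}$ are nested. Let $T_j$ be the contiguous caterpillar that starts with the innermost pair and works outward, adding the two variables of each pair one after the other. Build $V_1$ from the odd $T_j$, and $V_2$ from the even $T_j$. In each, join these blocks and all remaining variables in order by a balanced tree. The depths are at most $2k-1+\lceil\log_2n\rceil\le d$.

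In each $T_j$, contract the one or two latents adjacent to column $c$ into a node $g_{j,c}$. It is adjacent to $g_{j,c+1}$ along $T_j$, and is joined to $g_{j+1,c}$ through $x_{j,c}$. The display graph thus has a $k\times k$ grid minor, so its treewidth is at least $k$. Proposition 2 gives $\tau\ge(k-1)/2$.

The size bounds follow from theorem 3(a) and (d). The factor $n$ is absorbed because $\log n=O(\min\{d,\sqrt n\})$. ∎
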